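# Testing Infinitely Many Zero Restrictions with Infinitely Many Nuisance Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tests of infinitely many zero restrictions, such as Granger non-causality, in a stationary mean zero vector autoregression of infinite order and fixed dimension. The coefficients are absolutely summable but need not be sparse, and the innovations are iid and sub-exponential. Suppose the root sum of squares of the coefficients beyond lag $M$ is $O(M^{-s})$. We prove that a uniformly valid test of Granger non-causality, with non-trivial power against a first lag effect $h/\sqrt n$ for every $h>0$, exists if and only if $s>1/4$. The positive half rests on a new limit theory for long autoregressions. Least squares with $p$ lags has its usual first order expansion, uniformly over the first $\sqrt p$ coefficient matrices, for $p$ as large as $n/(\ln n)^c$ with $c$ an absolute constant. The remainder is of order $\sqrt p/n+p^{-2s}$ up to logarithms. The classical theory requires $p^3/n\to0$. For $s>1/4$ we obtain a bootstrapped max-test with asymptotically exact size. Under summability alone, every consistent test has limit superior rejection probability one at a topologically generic Gaussian null model.

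**Key words and phrases**: Granger causality, long autoregression, max-test, infinite dimensional nuisance parameter.

**AMS classifications**: 62M10, 62G10, 62G20. **JEL classifications**: C12, C32, C55.

## 1 Introduction

Let $\{Z_t\}$ be a stationary $\mathbb R^m$-valued process, with $m$ fixed, that satisfies
$$
Z_t=\sum_{j=1}^\infty A_jZ_{t-j}+u_t. \tag{1.1}
$$
We want to test whether an infinite collection of entries of the $A_j$ is zero. The leading case has $Z_t=[y_t,x_t]'$, first equation
$$
y_t=\sum_{j=1}^\infty\delta_jy_{t-j}+\sum_{j=1}^\infty\theta_jx_{t-j}+u_{1,t},
$$
and the Granger non-causality hypothesis
$$
H_0:\theta_j=0\text{ for all }j\quad\text{vs.}\quad H_1:\theta_j\neq0\text{ for some }j. \tag{1.2}
$$

Hill (2020) develops a max-test of infinitely many zero restrictions that does not rely on sparsity, and lists infinite order autoregressions first among its motivations. His bootstrap theory requires independent observations and a nuisance parameter of fixed dimension. Neither is available in (1.1). The nuisance sequence $\{\delta_j\}$ is infinite, and shocks to $y_t$ feed back into future regressors.

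The standard remedy is to fit $p$ lags by least squares. Following Berk (1974) and Lewis and Reinsel (1985), it is justified by
$$
p^3/n\to0\quad\text{and}\quad\sqrt n\sum_{j>p}\|A_j\|\to0. \tag{1.3}
$$
If $\|A_j\|$ is of order $j^{-a}$, these conditions are compatible only when $a>5/2$. This leaves open when (1.2) can be tested at all.

We answer the question in terms of
$$
\tau(M)\equiv\Big(\sum_{j\ge M}\|A_j\|^2\Big)^{1/2}.
$$
We maintain absolutely summable autoregressive and moving average coefficients, a known zero mean, and iid sub-exponential innovations. There are three results.

First, the restriction $p^3/n\to0$ is unnecessary. If $\tau(M)=O(M^{-s})$, the first $\sqrt p$ least squares coefficient matrices obey their usual linear expansion for all $p\le n/(\ln n)^c$. The remainder is of order $\sqrt p/n+p^{-2s}$ up to logarithms (Theorem 3.1 and Corollary 3.2). The usual norm bound gives $p/n$ in place of $\sqrt p/n$, and so cannot reach beyond $p=\sqrt n$.

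Second, the threshold for root-$n$ testing is $s=1/4$. Above it, a max-test built from ordinary t-statistics has asymptotically exact size, uniformly over the model class. One choice of $p$ serves every $s>1/4$ and permits testing nearly $n^{2/3}$ lags (Theorem 4.1). At or below the threshold, no uniformly valid test has non-trivial power against a first lag effect $h/\sqrt n$ for every $h>0$ (Corollary 4.2). Thus least squares with a very long lag works throughout the range in which any method can.

Third, summability alone makes (1.2) untestable, even pointwise. Every test that is consistent against finite order Gaussian alternatives rejects some *fixed* Gaussian null model with probability tending to one along a subsequence. In the sense of Baire category this happens at most null models (Theorem 2.2).

Section 2 contains the impossibility results, and Section 3 the limit theory. The max-test is treated in Section 4. Examples and concluding comments are in Sections 5 and 6, and the longer proofs are in the Appendix.

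### 1.1 Related Literature

#### 1.1.1 Max-Tests

Ghysels, Hill and Motegi (2020) and Hill (2020) estimate the tested coefficients one at a time and take the largest. Hill (2023) allows exponentially many restrictions in an iid linear model with a fixed number of nuisance covariates. Hill (2026) allows dependent data, with an intercept as the nuisance term. We keep their weighted max-statistic but estimate all coefficients jointly, since Theorem 3.1 shows that additional lags have no first order cost. Lasso based inference for time series instead assumes exact or weak sparsity (Adamek, Smeekes and Wilms, 2023; Hecq, Margaritella and Smeekes, 2023).

#### 1.1.2 Long Autoregressions

Lütkepohl and Poskitt (1996) test causality in (1.1) within the framework (1.3). Hannan and Deistler (1988, Chapter 7) give uniform convergence rates for $p=o(\sqrt{n/\ln n})$. Gonçalves and Kilian (2007), Jirak (2012) and Gupta and Seo (2023) treat conditional heteroscedasticity, simultaneous bands and growing Wald tests, each with a dimension that is a small power of $n$. Several of these papers need fewer moments than we do, or allow martingale difference innovations. We know of no root-$n$ distribution theory for least squares in (1.1) with $p$ much larger than $\sqrt n$.

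Mikusheva and Sølvsten (2025) show that $p$ weakly exogenous regressors can bias least squares by order $p/n$. Our result shows that this does not happen to the leading coefficients when the regressors are lags of a fixed number of series. The proof uses moment counting of the kind applied to spectra of random Toeplitz and autocovariance matrices by Bryc, Dembo and Jiang (2006) and Basak, Bose and Sen (2014). Here we need individual entries of an inverse, to precision $o(n^{-1/2})$.

That truncation bias is a product of two small terms is a form of double robustness. Montiel Olea, Plagborg-Møller, Qian and Wolf (2024) establish this for local projections under local misspecification of order $o(n^{-1/4})$. The use of very many series terms to minimize smoothness requirements is familiar from iid semiparametrics (Newey and Robins, 2018).

#### 1.1.3 Impossibility Results

Faust (1996), Pötscher (2002) and Müller (2008) give impossibility results for long run features of a time series. The obstruction below already affects the first lag. Category arguments for infinite lag distributions go back to Sims (1971). For iid data, compare the threshold $1/4$ in Bickel and Ritov (1988), the arbitrarily slow rates in Ritov and Bickel (1990), and the untestability of conditional independence in Shah and Peters (2020).

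Throughout, $\ell\equiv\ln n$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_q$ for the $L_q$-norm. The letter $c$ denotes an absolute constant, and $K$ a constant that depends only on $m$ and the bound $R$ below. Both may change from line to line.

## 2 Distinguishing the Hypotheses

### 2.1 The Model Class

Write $A(z)=I-\sum_{j\ge1}A_jz^j$, and fix $R\ge2$.

**Assumption 1 (Model).**

*a.* $A(z)$ is invertible on $|z|\le1$, with inverse $\Psi(z)=\sum_{j\ge0}\Psi_jz^j$. We have $\sum_j\|A_j\|\le R$, $\sum_j\|\Psi_j\|\le R$, and $Z_t=\sum_j\Psi_ju_{t-j}$.

*b.* The $u_t$ are iid with mean zero. Their covariance matrix $\Sigma$ has eigenvalues in $[1/R,R]$, and $\|u_{i,t}\|_q\le Rq$ for all $i$ and all $q\ge1$.

Let $\mathcal P(R)$ be the class of such models. For $s\ge0$, let $\mathcal P(s,R)$ be the subclass with $\tau(M)\le RM^{-s}$ for all $M\ge1$.

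**Remark 2.1.** By Wiener's lemma, $\{\Psi_j\}$ is absolutely summable whenever $\{A_j\}$ is and $\det A(z)\ne0$ on $|z|\le1$. The bound $R$ only makes this uniform.

In the rest of this section $m=2$ and $H_0$ is (1.2), so $H_0$ says that every $A_j$ is lower triangular. A test is any measurable function $\varphi_n\in[0,1]$ of $\{Z_t\}_{t=1-n}^n$. This covers procedures that use up to $n$ presample values.

### 2.2 Observational Equivalence

For $\theta\in(0,1)$ let $Q_\theta$ be the alternative
$$
y_t=\theta x_{t-1}+u_{1,t},\qquad x_t=u_{2,t},\qquad u_t\sim N\big(0,\operatorname{diag}(1-\theta^2,1)\big).
$$
For $\gamma\in(0,1)$ and $J\ge2$ let $P_{\gamma,J}$ be the null model
$$
y_t=\gamma y_{t-J-1}+u_{1,t},\qquad x_t=\gamma y_{t-J}+u_{2,t},\qquad u_t\sim N\big(0,(1-\gamma^2)I\big).
$$
In the second model a remote value of $y$ is a common cause of $x_{t-1}$ and $y_t$.

**Theorem 2.1.** *The models $P_{\gamma,J}$ and $Q_{\gamma^2}$ have the same autocovariances at all lags $|h|<J$. Hence, if $s\ge0$ and $0<\theta\le(2n+1)^{-2s}/9$, then $Q_\theta\in\mathcal P(s,R)$, and some null model in $\mathcal P(s,R)$ gives $\{Z_t\}_{t=1-n}^n$ exactly the same distribution as $Q_\theta$.*

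**Proof.** Under $P_{\gamma,J}$ the autocovariance $r(h)$ of $y_t$ equals $\gamma^{|h|/(J+1)}$ when $J+1$ divides $h$, and is zero otherwise. Also $\operatorname{var}(x_t)=1$, $\operatorname{cov}(x_t,x_{t-h})=\gamma^2r(h)$ for $h\neq0$, and $\operatorname{cov}(y_t,x_{t-h})=\gamma r(h+J)$. For $|h|<J$ the only non-zero values are the two unit variances and $\operatorname{cov}(y_t,x_{t-1})=\gamma^2$. These are the covariances under $Q_{\gamma^2}$.

Take $J=2n$ and $\gamma=\sqrt\theta\le(J+1)^{-s}/3$. Both models are Gaussian, so the sample distributions agree. The null model has $\sum_j\|A_j\|=2\gamma$ and $\sum_j\|\Psi_j\|\le1+2\gamma/(1-\gamma)\le2$. Its tail satisfies $\tau(M)\le\sqrt2\gamma\le M^{-s}$ for $M\le J+1$, and vanishes afterwards. The remaining conditions, and those for $Q_\theta$, are immediate. $\mathcal{QED}$.

### 2.3 Failure at a Fixed Null Model

The null model in Theorem 2.1 changes with $n$. We now show that asking only for pointwise validity does not remove the problem.

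Let $\mathcal N_s$ be the set of Gaussian models $(A,\Sigma)$ with lower triangular $A_j$, $\sum_jj^s\|A_j\|<\infty$, $\det A(z)\ne0$ on $|z|\le1$, and positive definite $\Sigma$. It is an open subset of a Banach space with norm $\sum_jj^s\|A_j\|+\|\Sigma\|$. Each member lies in $\mathcal P(s,R)$ for some $R$.

Given $P\in\mathcal N_s$, write $\Sigma=CC'$ with $C$ lower triangular. Let $P^\theta$ be the law of
$$
Z_t=\sum_{j\ge0}\Psi_jC\xi_{t-j} \tag{2.1}
$$
when $\{\xi_t\}$ follows $Q_\theta$. Its autoregressive polynomial is $C(I-\theta E_{12}z)C^{-1}A(z)$, where $E_{12}$ has a single one in position $(1,2)$. So its coefficient on $x_{t-1}$ in the first equation is $\theta C_{11}/C_{22}\neq0$. It has finite order whenever $P$ does.

**Theorem 2.2.** *Let $s\ge0$. Suppose that for every finite order $P\in\mathcal N_s$ there is a sequence $\theta_n=o(n^{-2s})$ in $(0,1)$ with $E_{P^{\theta_n}}\varphi_n\to1$. Then*
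$$
\limsup_{n\to\infty}E_P\varphi_n=1
$$
*for every $P$ in a dense $G_\delta$ subset of $\mathcal N_s$. In particular, the conclusion holds with $s=0$ for every test that is consistent against all stable finite order Gaussian autoregressions violating $H_0$.*

**Proof.** The sample has a nonsingular Gaussian distribution whose covariance matrix is continuous in $P$. So $P\mapsto E_P\varphi_n$ is continuous, and
$$
\mathcal U_M\equiv\bigcup_{n\ge M}\{P\in\mathcal N_s:E_P\varphi_n>1-1/M\}
$$
is open. By Baire's theorem it suffices to show that each $\mathcal U_M$ is dense. Finite order models are dense, so fix one such $P$.

Let $P_n$ be the law of (2.1) when $\{\xi_t\}$ follows $P_{\sqrt{\theta_n},3n}$, and let $\tilde A_n(z)$ be the autoregressive polynomial of that process. Then $P_n$ has the lower triangular polynomial $C\tilde A_n(z)C^{-1}A(z)$ and innovation covariance $(1-\theta_n)\Sigma$. It therefore belongs to $\mathcal N_s$, and its distance from $P$ is $O(\sqrt{\theta_n}\,n^s)\to0$.

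By Theorem 2.1, the inputs $\xi_t$ under $P_n$ and $P^{\theta_n}$ have equal autocovariances at lags below $3n$. The $\Psi_j$ decay geometrically. Hence the autocovariances of $Z_t$ at lags below $2n$ differ by a geometrically small amount. The spectral density of $P^{\theta_n}$ is bounded below uniformly in large $n$, so the Kullback–Leibler divergence between the two sample distributions tends to zero. Thus $E_{P_n}\varphi_n\to1$, and $P_n\in\mathcal U_M$ eventually.

For the last claim, consistency against each fixed $P^\theta$ gives $E_{P^{\theta_n}}\varphi_n\to1$ if $\theta_n\to0$ slowly enough. $\mathcal{QED}$.

**Remark 2.2.** For $s<1/4$ the theorem applies to any test that detects all local alternatives $P^{\theta_n}$ with $\sqrt n\theta_n\to\infty$. It places no restriction on how the statistic, lag length or critical value is chosen.

## 3 Limit Theory for Long Autoregressions

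We return to general $m$. The sample is $\{Z_t\}_{t=1-p}^n$. Define $X_t=[Z_{t-1}',\dots,Z_{t-p}']'$ and
$$
\hat\Gamma=\frac1n\sum_{t=1}^nX_tX_t',\qquad[\hat A_1,\dots,\hat A_p]=\Big(\frac1n\sum_{t=1}^nZ_tX_t'\Big)\hat\Gamma^{-1}.
$$
Let $\hat\Sigma$ be the average outer product of the residuals. Put $\bar A_0=I$, $\bar A_j=-A_j$ for $j\geq 1$, and
$$
\zeta_{j,t}\equiv\sum_{a=1}^j\bar A_{j-a}'\Sigma^{-1}u_{t-a}.
$$
We study the first $k$ coefficient matrices. With $\tau_*\equiv\tau(\lceil p/2\rceil)$, the remainder is measured by
$$
\rho\equiv\frac{\sqrt p}{n}+\tau_*^2+\frac1n\sum_{M=1}^p\tau(M)^2+\frac1n\sum_{M=1}^k\tau(M).
$$

**Theorem 3.1.** *There are an absolute constant $c_0$ and a number $n_0=n_0(m,R)$ with the following property. Let $n\ge n_0$ and $2\le2k\le p\le n/\ell^{c_0}$. For every model in $\mathcal P(R)$, with probability at least $1-1/n$, the matrix $\hat\Gamma$ is invertible and*
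$$
\max_{j\le k}\Big\|\hat A_j-A_j-\frac1n\sum_{t=1}^nu_t\zeta_{j,t}'\Big\|\le\ell^{c_0}\rho, \tag{3.1}
$$
$$
\|\hat\Sigma-\Sigma\|+\max_{j,j'\le k}\big\|(\hat\Gamma^{-1})_{jj'}-E[\zeta_{j,t}\zeta_{j',t}']\big\|\le\ell^{c_0}\big(\sqrt{p/n}+\tau_*^2\big). \tag{3.2}
$$
*Here $(\hat\Gamma^{-1})_{jj'}$ denotes an $m\times m$ block.*

**Corollary 3.2.** *On $\mathcal P(s,R)$ we have $\rho\le K(\sqrt p/n+p^{-2s})$ in each of the following cases: (i) $k\le\sqrt p$; (ii) $s\ge1/4$ and $k\le p^{2/3}$; (iii) $s\ge1/2$ and $k\le p/2$.*

**Proof.** The sum $\sum_{M\le p}M^{-2s}$ is at most $2p^{1-2s}$ if $s\le1/4$, and at most $2\sqrt p$ otherwise. In each of the three cases $\sum_{M\le k}M^{-s}\le2\sqrt p$. $\mathcal{QED}$.

**Remark 3.1.** The reason very long lags are harmless is as follows. After whitening, the estimation error at lag $a$ is a sum of products of sample autocovariances whose displacements add up to $a$. A product of $r$ factors can have a mean as large as $(p/n)^{r/2}$, but only when its displacements cancel. They cannot cancel if $a\ne0$, and this saves a factor $p$ at every order. Whitening with $p$ lags is imperfect, and the last three terms of $\rho$ account for that.

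**Remark 3.2.** Let $m\geq 2$ and $0<s\le1/4$. With $p=\lfloor n/\ell^{c_0}\rfloor$ and $k=1$, the theorem gives $\hat A_1-A_1=O_p(\ell^cn^{-2s})$ uniformly on $\mathcal P(s,R)$. By Theorem 2.1, with independent white noise coordinates appended if $m>2$, no estimator improves on $n^{-2s}$. So below the threshold least squares is still rate optimal up to a logarithmic factor.

## 4 Max-Test and Bootstrapped p-Value

### 4.1 The Test

Let $\mathcal I$ be a non-empty, non-random set of positions $\iota=(j,i,i')$ with $j\le k$. Write $\theta_\iota$ and $\hat\theta_\iota$ for the $(i,i')$ entries of $A_j$ and $\hat A_j$. For (1.2), take $\mathcal I=\{(j,1,2):j\le k\}$. Define the asymptotic variance and its conventional estimator,
$$
\sigma_\iota^2=\Sigma_{ii}\,\big(E[\zeta_{j,t}\zeta_{j,t}']\big)_{i'i'},\qquad\hat\sigma_\iota^2=\hat\Sigma_{ii}\,\big((\hat\Gamma^{-1})_{jj}\big)_{i'i'}.
$$
For non-random weights $\mathcal W_\iota\in[1/(1+\ell),1]$ and a hypothesized value $\vartheta$, let
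$$
\mathcal T_n(\vartheta)=\max_{\iota\in\mathcal I}\mathcal W_\iota\frac{\sqrt n\,|\hat\theta_\iota-\vartheta_\iota|}{\hat\sigma_\iota}.
$$

We use a fixed design parametric bootstrap. Draw iid $u_t^*\sim N(0,\hat\Sigma)$, regress them on the observed $X_t$, and call the coefficients $\theta_\iota^*$. With $P^*$ denoting probability given the sample, set
$$
\mathcal T_n^*=\max_{\iota\in\mathcal I}\mathcal W_\iota\frac{\sqrt n\,|\theta_\iota^*|}{\hat\sigma_\iota},\qquad\hat\pi_n(\vartheta)=P^*\big(\mathcal T_n^*>\mathcal T_n(\vartheta)\big).
$$
The zero restrictions are rejected at level $\alpha$ when $\hat\pi_n(0)<\alpha$.

### 4.2 Size and Power

**Assumption 2 (Lags).** $s>1/4$ and $n^{1/(4s)}\ell^{c_1}\le p\le n/\ell^{c_1}$, where $c_1$ is a sufficiently large absolute constant. Either $k\le p^{2/3}$, or $s\ge1/2$ and $k\le p/2$.

**Remark 4.1.** Neither $s$ nor $c_1$ need be known. The choice $p=\lfloor ne^{-\sqrt{\ln n}}\rfloor$, $k=\lfloor p^{2/3}\rfloor$ satisfies Assumption 2 for large $n$, for every $s>1/4$.

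**Theorem 4.1.** *Let Assumption 2 hold and $\alpha\in(0,1)$.*

*a. With $\theta$ the true value, $\sup_{P\in\mathcal P(s,R)}|P(\hat\pi_n(\theta)<\alpha)-\alpha|\to0$. In particular, the max-test has asymptotically exact size, uniformly over null models in $\mathcal P(s,R)$.*

*b. Let $\mathcal W_\iota=1/(1+\ln j)$. The power tends to one along every sequence in $\mathcal P(s,R)$ with $\max_{\iota\in\mathcal I}\sqrt n|\theta_\iota|/(1+\ln j)\to\infty$.*

*c. Let $\mathcal W_\iota=1$ and $|\mathcal I|\to\infty$. The power tends to one along every sequence in $\mathcal P(s,R)$ with $\max_{\iota\in\mathcal I}\sqrt n|\theta_\iota|/\sigma_\iota\ge(1+\eta)\sqrt{2\ln|\mathcal I|}$ for a fixed $\eta>0$.*

**Remark 4.2.** Part (a) also gives simultaneous confidence intervals with asymptotically exact coverage. By part (b), the weighted test of (1.2) is consistent against every fixed alternative in $\mathcal P(s,R)$ when $k\to\infty$.

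**Corollary 4.2.** *Let $m=2$, $s\ge0$ and $\alpha\in(0,1)$. There are tests $\varphi_n$ of (1.2) such that*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,R)\cap H_0}E_P\varphi_n\le\alpha\quad\text{and}\quad\liminf_{n\to\infty}E_{Q_{h/\sqrt n}}\varphi_n>\alpha\ \text{ for every }h>0
$$
*if and only if $s>1/4$.*

**Proof.** If $s\le1/4$ and $h\le1/16$, Theorem 2.1 applies with $\theta=h/\sqrt n$, so the power cannot exceed the size. If $s>1/4$, use the max-test with $\mathcal I=\{(1,1,2)\}$. Its size tends to $\alpha$ by Theorem 4.1. Under $Q_{h/\sqrt n}$, Theorem 3.1 and the martingale central limit theorem give $\sqrt n\hat\theta_\iota/\hat\sigma_\iota\overset{d}{\to}N(h,1)$, while the bootstrap t-ratio is exactly standard normal. $\mathcal{QED}$.

## 5 Examples

Let Assumption 1 hold throughout.

**Hyperbolic decay.** Suppose $\|A_j\|=O(j^{-a})$ with $a>1$. Then $s=a-1/2>1/2$. Theorem 4.1 applies for every such $a$, and all lags up to $p/2$ may be tested. Conditions (1.3) would need $a>5/2$ when this order is attained.

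**A monotone envelope.** Suppose $\|A_j\|\le b_j$ for a non-increasing summable sequence. Then
$$
\tau(M)^2\le b_M\sum_jb_j\le\Big(\sum_jb_j\Big)^2\Big/M,
$$
so $s=1/2$. A summable monotone envelope is therefore enough for root-$n$ testing. By Theorem 2.2, summability without it is not enough even for consistent testing.

**Weighted summability.** The common condition $\sum_jj^s\|A_j\|\le R$ implies $\tau(M)\le RM^{-s}$. It allows isolated effects at long seasonal lags. The two models used in Theorem 2.1 satisfy it, so the threshold is $s=1/4$ on this scale too.

## 6 Conclusion

In an infinite order autoregression, the testability of zero restrictions is governed by the square of the coefficient tail at lags comparable to the sample size. Remote lags can imitate a first lag effect of that magnitude exactly. Least squares with nearly $n$ lags attains the same order up to logarithms, and with conventional standard errors it supports an asymptotically exact max-test whenever $s>1/4$.

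The results are asymptotic, and the exponents $c_0$ and $c_1$ have not been optimized. Conditionally heteroscedastic innovations, estimated deterministic terms, and $p$ proportional to $n$ are not covered.

## A Appendix: Proofs

All statements are for $n\ge n_0(m,R)$. Set $q=2\lceil5\ell\rceil$. We repeatedly use the following inequality (Rio, 2009). For martingale differences $d_t$ and any $v\ge2$,
$$
\Big\|\sum_td_t\Big\|_v^2\le(v-1)\sum_t\|d_t\|_v^2. \tag{A.1}
$$

Least squares is equivariant under $Z_t\mapsto\Sigma^{-1/2}Z_t$. This map changes $R$ and $\tau(\cdot)$ by at most a factor $K$. In Lemma A.1 and the proof of Theorem 3.1 we may therefore assume $\Sigma=I$.

An *index* is a pair $\mathbf a=(a,i)$ consisting of a lag $a\ge0$ and a coordinate $i\le m$. A light letter always denotes the lag of the corresponding bold index. Write $u_t(\mathbf a)=u_{i,t-a}$ and
$$
\Xi(\mathbf a,\mathbf b)=\frac1n\sum_{t=1}^n\big\{u_t(\mathbf a)u_t(\mathbf b)-1(\mathbf a=\mathbf b)\big\}.
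$$

A *chain* of length $r$ is a set $\mathcal C$ of sequences $(\mathbf a_1,\mathbf b_1,\dots,\mathbf a_r,\mathbf b_r)$ with two properties:

- the lags $a_1$ and $b_r$, and the *offsets* $a_{l+1}-b_l$, are constant on $\mathcal C$;
- each of the $2r$ lags stays in its own fixed interval of $p+1$ integers.

The pair $(\mathbf a_l,\mathbf b_l)$ is the $l$th *link*, and $b_l-a_l$ is its *span*. The total span is $b_r-a_1$ minus the sum of the offsets, so it is constant on $\mathcal C$. Any subset of a chain is a chain. Define
$$
\mu(\mathcal C)=\sum_{\mathcal C}\Big|E\prod_{l=1}^r\Xi(\mathbf a_l,\mathbf b_l)\Big|.
$$

**Lemma A.1.** *There is an absolute constant $c$ such that, with $\varpi=\ell^c\sqrt{p/n}$, the following hold for $1\le p\le n$ and every chain of length $1\le r\le q$.*

*a. $\mu(\mathcal C)\le\varpi^r$.*

*b. If the spans of some fixed group of links add to the same non-zero number throughout $\mathcal C$, then $\mu(\mathcal C)\le\varpi^r/p$.*

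*c. If $U$ is a linear combination over $\mathcal C$ of the products $\prod_l\Xi(\mathbf a_l,\mathbf b_l)$, with non-random coefficients in $[-1,1]$, then $\|U-EU\|_q\le\varpi^r/\sqrt p$.*

**Proof.**

**Step 1 (graphs).** Expand each $\Xi(\mathbf a_l,\mathbf b_l)$ as a sum over $t_l$. A resulting term is $n^{-r}Y$, where $Y$ is a product of $r$ centered factors. By Hölder's inequality and Assumption 1.b, $\|Y\|_q\le\ell^{cr}$.

View the $l$th factor as a directed edge from date $t_l-a_l$ to date $t_l-b_l$, labelled by its two coordinates. The difference of the two dates is the span. Since $a_1$ and the offsets are fixed, the spans determine all lags, and the dates then determine the $t_l$. Distinct terms thus give distinct lists of edges. The starting date of the $l$th edge takes at most $2n$ values, and its span takes at most $3p$ values.

The *pattern* of a list records the labels and which of the $2r$ endpoints have equal dates. There are at most $(2rm)^{2r}\le\ell^{cr}$ patterns. A pattern defines a graph whose vertices are the distinct dates, with loops counted twice in the degree.

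Call the pattern *active* if every vertex has degree at least two and every connected component has at least two edges. If it is not active then $EY=0$. Indeed, a vertex of degree one contributes a single independent mean zero variable, and a component with one edge contributes an independent centered factor.

**Step 2 (counting).** Consider an active pattern with $v$ vertices and $w$ components. Then $v\le r$ and $w\le r/2$. In each component choose a spanning tree, and a root that is the starting point of some edge. The root dates and the spans of the tree edges determine all dates. So the number of lists with this pattern is at most
$$
(2n)^w(3p)^{v-w}\le3^rn^r(p/n)^{r/2}p^{v-r}. \tag{A.2}
$$
The count is at most $3^rn^r(p/n)^{r/2}/p$ in either of two situations.

(I) Some vertex has degree three or more. Then $v\le r-1$, and (A.2) applies.

(II) The spans of a group of edges have a prescribed sum, and some vertex has unequal in-degree and out-degree within that group. The sum is then a non-zero linear form in the vertex dates, and it is unchanged when a component is translated. It is therefore a non-zero linear form in the tree spans alone. Prescribing it determines one tree span from the others, which removes a factor $3p$ from the left side of (A.2).

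Part (a) follows from (A.2). In part (b), a group that is balanced at every vertex has spans adding to zero. So every pattern that occurs falls under (II).

**Step 3 (fluctuations).** Let $E_t$ integrate out $u_t$. For a finite set $S$ of dates, let
$$
U_S=\prod_{t\in S}(1-E_t)\prod_{t\notin S}E_t\,U
$$
be the Hoeffding component. Then $U-EU=\sum_{1\le|S|\le2r}U_S$.

Fix $|S|=j$ and group the components by their largest date. The groups are martingale differences, because $E_tU_S=0$ for $t\in S$. With the largest date fixed, the same is true for the second largest, and so on. Applying (A.1) $j$ times and summing over $j$ gives
$$
\|U-EU\|_q^2\le\ell^{cr}\sum_{S\neq\emptyset}\|U_S\|_q^2. \tag{A.3}
$$

For a single product, $\|Y_S\|_q\le2^{2r}\|Y\|_q$. Moreover $Y_S=0$ unless $S$ consists of vertices of its graph, contains every vertex of degree one, and meets every component with one edge. Each graph has at most $2^{2r}$ vertex subsets. So the right side of (A.3) is at most $\ell^{cr}n^{-2r}$ times the number of pairs of lists for which a common non-empty $S$ has these three properties.

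For such a pair, the combined list of $2r$ edges is active, and the two graphs share a vertex. If (I) does not apply, that vertex carries exactly one endpoint from the first list. Then (II) applies to the edges of the first list, whose total span is prescribed. Step 2, with $2r$ edges, bounds the number of pairs by $\ell^{cr}n^{2r}(p/n)^r/p$. This proves (c). $\mathcal{QED}$.

Take $c_0$ large enough that $\varpi\le1$. For chains of length $r\ge2$, the bounds in (a), (b) and (c) are then at most
$$
1,\qquad\ell^c/n,\qquad\ell^c\sqrt p/n, \tag{A.4}
$$
respectively.

**Proof of Theorem 3.1.** By Markov's inequality, $|Y|\le e\|Y\|_q$ except with probability $n^{-10}$. We use this for fewer than $n^3$ variables, so all the resulting bounds hold together with probability at least $1-1/n$. Write $Y\prec b$ if $|Y|\le\ell^cb$ on that event. The exponents $c$ below do not depend on $c_0$.

**Step 1 (whitening).** For $0\le a\le p$ define
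$$
w_{a,t}=\sum_{j=0}^{p-a}\bar A_jZ_{t-a-j}=u_{t-a}+\nu_{a,t},\qquad\nu_{a,t}=\sum_{j>p-a}A_jZ_{t-a-j}.
$$
Then $w_{0,t}=Z_t-\sum_{j\le p}A_jZ_{t-j}$. The stack of $w_{1,t},\dots,w_{p,t}$ equals $DX_t$, where $D$ is the invertible block triangular matrix with $D_{aj}=\bar A_{j-a}$ for $j\ge a$.

Let $\hat S$ be the sample second moment matrix of the stack $w_{0,t},\dots,w_{p,t}$. Let $\hat B_a$ be the coefficients in the regression of $w_{0,t}$ on $w_{1,t},\dots,w_{p,t}$. This regression has the same residuals as the original one. By partitioned inversion,
$$
\hat A_j-A_j=\sum_{a=1}^j\hat B_a\bar A_{j-a},\qquad\hat B_a=-\hat\Sigma\,(\hat S^{-1})_{0a},\qquad\hat\Sigma^{-1}=(\hat S^{-1})_{00}. \tag{A.5}
$$

For an index $\mathbf b$ with $b\le p$, write the corresponding entry of $\nu_{b,t}$ as
$$
\nu_t(\mathbf b)=\sum_{\mathbf h}F(\mathbf b,\mathbf h)u_t(\mathbf h).
$$
With $d=h-b$, the coefficient $F(\mathbf b,\mathbf h)$ is an entry of $\sum_{j=p+1-b}^{d}A_j\Psi_{d-j}$. It vanishes unless $h>p$. It is bounded by $\kappa(d)\equiv\sum_{j=1}^d\|A_j\|\|\Psi_{d-j}\|$, and $\sum_d\kappa(d)\le K$. Hence
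$$
F=\sum_{d\ge1}\kappa(d)F_d, \tag{A.6}
$$
where $F_d$ has entries in $[-1,1]$ that vanish unless $h-b=d$. In particular $\|F_d\|\le m$. Young's convolution inequality and (A.1) give
$$
\sum_{\mathbf h}F(\mathbf b,\mathbf h)^2\le K\tau(p+1-b)^2,\qquad\|\nu_t(\mathbf b)\|_{2q}\le\ell^c\tau(p+1-b). \tag{A.7}
$$
If $b\le k$ then $\tau(p+1-b)\le\tau_*$.

Let $\mathsf U$ and $\mathsf V$ be the $m(p+1)\times n$ matrices with entries $u_t(\mathbf a)/\sqrt n$ and $\nu_t(\mathbf a)/\sqrt n$, for $a\le p$. Define
$$
S_0=\mathsf U\mathsf U'=I+\Xi_0,\qquad\Lambda=\mathsf U\mathsf V',\qquad\Theta=\mathsf V\mathsf V'=F(I+\Xi)F',\qquad\Omega=FF'.
$$
Here $\Xi_0$ is the restriction of $\Xi$ to lags at most $p$, and $\Lambda(\mathbf a,\mathbf b)=\sum_{\mathbf h}\Xi(\mathbf a,\mathbf h)F(\mathbf b,\mathbf h)$. We have $\hat S=S_0+\Delta$ with $\Delta=\Lambda+\Lambda'+\Theta$, and $\|\Omega\|\le K$.

**Step 2 (operator norms).** Let $G$ be the block of $\Xi$ with row lags in $[d,d+p]$ and column lags in $[d',d'+p]$, for any $d,d'\ge0$. Each diagonal entry of $(GG')^{q/2}$ is a sum over a chain of length $q$. By Lemma A.1.a, $E\|G\|^q\le m(p+1)\varpi^q$, so $\|G\|$ has $L_q$-norm at most $K\varpi$. Minkowski's inequality and (A.6) yield
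$$
\|\Xi_0\|+\|\Lambda\|+\|\Theta-\Omega\|\prec\sqrt{p/n}. \tag{A.8}
$$
For large $c_0$ the left side is at most $1/10$. Since $\Omega$ is positive semidefinite, $\hat S$ is then positive definite with $\|\hat S^{-1}\|\le2$. Also $\|\hat S\|$, $\|\mathsf U\|$ and $\|\mathsf V\|$ are at most $K$.

**Step 3 (four bounds).** Let $\mathbf f$ and $\mathbf g$ be indices with lags $f,g\in\{0,\dots,k\}$. Let $1_{\mathbf g}$ be the coordinate vector at $\mathbf g$, and put $x_r=\Xi_0^r1_{\mathbf f}$ and $y_r=\Xi_0^r1_{\mathbf g}$. We claim that for $0\le r,r'\le\lceil\ell\rceil$,
$$
1_{\mathbf f}'y_r\prec\rho\quad\text{if }f\ne g\text{ and }r\ge2, \tag{A.9}
$$
$$
x_r'\Lambda y_{r'}\prec\rho, \tag{A.10}
$$
$$
y_r'\Theta y_r\prec\rho, \tag{A.11}
$$
$$
\|\Lambda'y_r\|^2\prec\rho. \tag{A.12}
$$

*Proof of (A.9).* This is a sum over a chain of length $r$ with total span $g-f\ne0$. Apply Lemma A.1.b,c and (A.4).

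*Proof of (A.10).* If $r=r'=0$, the expression is $n^{-1}\sum_tu_t(\mathbf f)\nu_t(\mathbf g)$, an average of martingale differences. By (A.1) and (A.7), its $L_q$-norm is at most $\ell^c\tau_*/\sqrt n\le\ell^c(\tau_*^2+1/n)$.

Otherwise insert (A.6). The $d$th term is a sum over a chain of length $r+r'+1\ge2$ with total span $g+d-f$. Since $\sum_d\kappa(d)\le K$, the centered expression has $L_q$-norm at most $\ell^c\sqrt p/n$. The terms with $d\neq f-g$ contribute at most $\ell^c/n$ to the mean.

It remains to treat $d=f-g$, in which case $1\le d\le k$. A non-zero entry $F(\mathbf b,\mathbf h)$ with $h=b+d$ requires $b>p-k\ge g$. So this term vanishes if $r'=0$. If $r'\ge1$, fix $b$. The last $r'$ links then have total span $g-b\ne0$. By Lemma A.1.b and (A.7), this $b$ contributes at most $\ell^c\tau(p+1-b)/n$ to the mean. Summing over $p-k<b\le p$ gives at most $\ell^cn^{-1}\sum_{M\le k}\tau(M)$.

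*Proof of (A.11) and (A.12).* For $r=0$ the left side of (A.11) is $n^{-1}\sum_t\nu_t(\mathbf g)^2$, which is $\prec\tau_*^2$ by (A.7). The remaining cases reduce to three expressions:
$$
\sum y_r(\mathbf b)\,F(\mathbf b,\mathbf h)F(\mathbf b',\mathbf h)\,y_r(\mathbf b')\qquad(r\ge1),
$$
$$
\sum y_r(\mathbf b)\,F(\mathbf b,\mathbf h)\,\Xi(\mathbf h,\mathbf h')\,F(\mathbf b',\mathbf h')\,y_r(\mathbf b')\qquad(r\ge1),
$$
$$
\sum y_r(\mathbf a)\,\Xi(\mathbf a,\mathbf h)\,F(\mathbf b,\mathbf h)F(\mathbf b,\mathbf h')\,\Xi(\mathbf h',\mathbf a')\,y_r(\mathbf a')\qquad(r\ge0).
$$
Each sum runs over all the indices shown. The first two add to $y_r'\Theta y_r$, and the third is $\|\Lambda'y_r\|^2$.

Insert (A.6) for both copies of $F$, with summation variables $d$ and $d'$. This gives sums over chains of lengths $2r$, $2r+1$ and $2r+2$, respectively, with coefficients bounded by $m$. Each chain has length at least two, begins and ends at lag $g$, and has total span $\pm(d-d')$. The centered expressions therefore have $L_q$-norm at most $\ell^c\sqrt p/n$. The terms with $d\ne d'$ contribute at most $\ell^c/n$ to the means.

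For the terms with $d=d'$, take absolute values of all expectations. Bound the product of the two entries of $F$ by half the sum of their squares. Reversing the chain exchanges the two entries, so it suffices to treat $F(\mathbf b,\mathbf h)^2$. Fix $(\mathbf b,\mathbf h)$, which also fixes $d=d'$. The remaining sum is at most $K\mu(\mathcal C)$ for a chain $\mathcal C$.

In the first two expressions, the first $r$ links of $\mathcal C$ have total span $b-g$. So $\mu(\mathcal C)\le\ell^c/n$ if $b\ne g$, and $\mu(\mathcal C)\le1$ if $b=g$. In the third, the first $r+1$ links have total span $h-g>0$, so $\mu(\mathcal C)\le\ell^c/n$ always. Summing over $(\mathbf b,\mathbf h)$ and using (A.7), the contribution is at most
$$
K\tau_*^2+\frac{\ell^c}{n}\sum_{M=1}^{p+1}\tau(M)^2\le\ell^c\rho.
$$
This proves (A.11) and (A.12).

**Step 4 (the inverse).** Let $x=S_0^{-1}1_{\mathbf f}$ and $y=S_0^{-1}1_{\mathbf g}$. Since $\|\Xi_0\|\le1/10$, the vector $y$ differs from $\sum_{r\le\lceil\ell\rceil}(-1)^ry_r$ by at most $1/n$ in norm, and likewise for $x$. Step 3, applied also with $\mathbf f$ and $\mathbf g$ exchanged, shows that each of
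$$
x'\Lambda y,\quad y'\Lambda x,\quad\|\mathsf V'x\|^2,\quad\|\mathsf V'y\|^2,\quad\|\Lambda'x\|^2,\quad\|\Lambda'y\|^2
$$
is $\prec\rho$.

By the Cauchy–Schwarz inequality $x'\Theta y\prec\rho$, hence $x'\Delta y\prec\rho$. Also $\Delta y=(\mathsf U+\mathsf V)\mathsf V'y+\Lambda'y$, so $\|\Delta y\|^2\prec\rho$, and similarly $\|\Delta x\|^2\prec\rho$. Now use the exact identity
$$
1_{\mathbf f}'\hat S^{-1}1_{\mathbf g}=1_{\mathbf f}'S_0^{-1}1_{\mathbf g}-x'\Delta y+(\Delta x)'\hat S^{-1}(\Delta y).
$$
Together with (A.9), it gives
$$
1_{\mathbf f}'\hat S^{-1}1_{\mathbf g}+\Xi(\mathbf f,\mathbf g)\prec\rho\qquad\text{whenever }f\ne g. \tag{A.13}
$$

**Step 5 (conclusion).** By (A.8), $\|\hat S^{-1}-(I+\Omega)^{-1}\|\prec\sqrt{p/n}$. In the semidefinite order, $0\le I-(I+\Omega)^{-1}\le\Omega$. By (A.7), the entries of $I-(I+\Omega)^{-1}$ with both lags at most $k$ are thus bounded by $K\tau_*^2$. The corresponding entries of $\hat S^{-1}-I$ are therefore $\prec\sqrt{p/n}+\tau_*^2$. The same argument applies to $\hat S_+^{-1}-I$, where $\hat S_+$ is the submatrix of $\hat S$ with lags $1,\dots,p$.

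Since $\|\hat\Sigma\|\le\|\hat S\|\le K$, (A.5) gives $\|\hat\Sigma-I\|\prec\sqrt{p/n}+\tau_*^2$. Next, $\hat\Gamma^{-1}=D'\hat S_+^{-1}D$ and $(D'D)_{jj'}=E[\zeta_{j,t}\zeta_{j',t}']$. The $j$th block column of $D$ involves only lags $a\le j$, and its block norms add to at most $K$. This proves (3.2).

Finally, $\Xi(\mathbf f,\mathbf g)\prec n^{-1/2}$ by Lemma A.1.c. So (A.5) and (A.13) yield
$$
\max_{1\le a\le k}\Big\|\hat B_a-\frac1n\sum_{t=1}^nu_tu_{t-a}'\Big\|\prec\rho+n^{-1/2}\big(\sqrt{p/n}+\tau_*^2\big)\le2\rho.
$$
Substituting this in the first formula of (A.5) proves (3.1). $\mathcal{QED}$.

**Proof of Theorem 4.1.** All bounds are uniform on $\mathcal P(s,R)$. By Corollary 3.2 and Assumption 2,
$$
\sqrt n\rho+\sqrt{p/n}+\tau_*^2\le K\ell^{-c_1/2}.
$$
Also $1/K\le\sigma_\iota^2\le K$, because $E[\zeta_{j,t}\zeta_{j,t}']=\sum_{a=0}^{j-1}\bar A_a'\Sigma^{-1}\bar A_a$ lies between $\Sigma^{-1}$ and $KI$. Define the vector $\mathcal S$ by
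$$
\mathcal S_\iota=\frac{\mathcal W_\iota}{\sigma_\iota\sqrt n}\sum_{t=1}^nu_{i,t}(\zeta_{j,t})_{i'}.
$$
By (A.1), $\|\mathcal S_\iota\|_q\le\ell^c$. Let $V$ be the covariance matrix of $\mathcal S$, let $\mathcal G\sim N(0,V)$, and let $H_n$ be the distribution function of $|\mathcal G|_\infty$.

Given the sample, $\mathcal T_n^*$ is the largest absolute entry of a centered Gaussian vector. Its covariance matrix $\hat V$ is built from the entries of $\hat\Sigma\otimes\hat\Gamma^{-1}$ just as $V$ is built from $\Sigma$ and $E[\zeta_{j,t}\zeta_{j',t}']$. Theorem 3.1 gives, with probability tending to one,
$$
\big|\mathcal T_n(\theta)-|\mathcal S|_\infty\big|+|\hat V-V|_\infty\le\ell^{c-c_1/2}. \tag{A.14}
$$

**Step 1 (smoothing).** We use the smooth maximum as in Chernozhukov, Chetverikov and Kato (2013). Put $\epsilon=\ell^{-2}$, $\lambda=2\ell/\epsilon$, and
$$
\mathfrak m(x)=\lambda^{-1}\ln\sum_{\iota\in\mathcal I}\big(e^{\lambda x_\iota}+e^{-\lambda x_\iota}\big).
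$$
Then $|x|_\infty\le\mathfrak m(x)\le|x|_\infty+\epsilon$. Composing $\mathfrak m$ with a smooth cutoff gives, for each $z$, a function $\chi_z$ with
$$
1(|x|_\infty\le z)\le\chi_z(x)\le1(|x|_\infty\le z+2\epsilon).
$$
At every point, the absolute values of all its partial derivatives of orders one to three add to at most $\ell^c$.

We also use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). If a centered Gaussian vector $Y\in\mathbb R^N$ has all standard deviations at least $b$, then $P(z<|Y|_\infty\le z+\epsilon)\le c\epsilon\sqrt{\ln2N}/b$. Here $b\ge1/(1+\ell)$, so $H_n$ is continuous and
$$
\sup_z\{H_n(z+\epsilon)-H_n(z)\}\to0. \tag{A.15}
$$

**Step 2 (Gaussian approximation).** Split $\{1,\dots,n\}$ into consecutive blocks whose lengths $n_b$ are of order $\sqrt n$. Let $Y_b$ be the contribution of block $b$ to $\mathcal S$. Let $G_b\sim N(0,n_bV/n)$ be independent of each other and of the data. Replace the $Y_b$ by the $G_b$ one at a time, expanding $\chi_z$ to second order around $\sum_{b'<b}Y_{b'}+\sum_{b'>b}G_{b'}$.

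The first order terms have mean zero, because the summands of $\mathcal S$ are martingale differences.

Let $V_t/n$ be the conditional covariance matrix of the $t$th summand given the past. The expected second order terms differ by at most
$$
\ell^c\,\frac{n_b}{n}\,E\Big|\frac1{n_b}\sum_{t\in\text{block }b}V_t-V\Big|_\infty.
$$
Each entry inside the norm is a linear combination of block averages of $u_t(\mathbf a)u_t(\mathbf a')-E[u_t(\mathbf a)u_t(\mathbf a')]$, with absolute coefficients adding to at most $K$. These are averages of martingale differences, so by (A.1) their $L_q$-norms are at most $\ell^cn^{-1/4}$. There are at most $Kn^2$ entries and $q\ge10\ell$, so the expected maximum obeys a bound of the same form.

The third order remainder is at most $\ell^cE[|Y_b|_\infty^3+|G_b|_\infty^3]\le\ell^cn^{-3/4}$, again by (A.1). Summing over the blocks,
$$
\sup_z|E\chi_z(\mathcal S)-E\chi_z(\mathcal G)|\le\ell^cn^{-1/4}.
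$$
For large $c_1$, combining this with (A.14) and (A.15) gives $\sup_z|P(\mathcal T_n(\theta)\le z)-H_n(z)|\to0$.

**Step 3 (bootstrap).** Interpolate linearly between the covariance matrices $V$ and $\hat V$ and use Gaussian integration by parts. The expectations of $\chi_z$ under $N(0,V)$ and $N(0,\hat V)$ then differ by at most $\ell^c|\hat V-V|_\infty$. By (A.14) and (A.15), for large $c_1$,
$$
\sup_z|P^*(\mathcal T_n^*\le z)-H_n(z)|\overset{p}{\to}0.
$$
Hence $\hat\pi_n(\theta)=1-H_n(\mathcal T_n(\theta))+o_p(1)$. By Step 2 and the continuity of $H_n$, this is asymptotically uniform on $[0,1]$. This proves (a).

**Step 4 (power).** A union bound gives
$$
P^*(\mathcal T_n^*>z)\le2\sum_{\iota\in\mathcal I}\exp\{-z^2/(2\mathcal W_\iota^2)\}. \tag{A.16}
$$
For any non-random sequence of positions $\iota\in\mathcal I$, Theorem 3.1 and Chebyshev's inequality give
$$
\mathcal T_n(0)\ge(1+o_p(1))\,\mathcal W_\iota\sqrt n|\theta_\iota|/\sigma_\iota-O_p(1).
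$$
Choose a maximizing $\iota$. In (b), $\mathcal T_n(0)\overset{p}{\to}\infty$, while the right side of (A.16) is at most $2m^2\sum_{j\ge1}\exp\{-z^2(1+\ln j)^2/2\}$, which tends to zero as $z\to\infty$. In (c), $\mathcal T_n(0)\ge(1+\eta/2)\sqrt{2\ln|\mathcal I|}$ with probability tending to one, and (A.16) tends to zero at that value. In both cases $\hat\pi_n(0)\overset{p}{\to}0$. $\mathcal{QED}$.
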